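# Sum Estimation under Personalized Local Differential Privacy from Noisy Binary Digits

Claude

*Autonomous unpublished manuscript*

## Abstract

When users choose their own local privacy levels, one would like to estimate the sum of their vectors with an error governed by the diameter of the data. The main theorem of Sun, Dong, Qiu, Yi and Cormode (NeurIPS 2025) does this in two rounds, using adaptive truncation, hierarchical histograms and private medians. We give a one-round protocol whose one-page analysis needs none of these. Users add noise to the binary digits of their rotated data, and the analyzer fits the narrowest distribution that explains the reports. The published bound contains an erroneous square root, and we show that no protocol attains it. We prove the corrected bound, with a sharper error term and a weaker hypothesis.

## 1 Introduction

Many private data analyses reduce to adding up vectors. In the local model of differential privacy, each vector is randomized before it leaves its owner, so each owner can decide how much protection to ask for.

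We work in the setting of Sun et al. [15]. Each user $u\in\mathcal U=\{u_1,\dots,u_n\}$ has a public privacy parameter $\Phi(u)>0$ and a private vector $\mathbf I(u)\in\mathbb Z_{\ge0}^d$ with $\|\mathbf I(u)\|_2\le B$. The goal is to estimate $\mathrm{Sum}(\mathbf I)=\sum_u\mathbf I(u)$ with failure probability $\beta\in(0,1)$. Adding noise directly gives an error proportional to $B$, which may be far larger than the diameter $\omega=\max_{u,v}\|\mathbf I(u)-\mathbf I(v)\|_2$.

Order the users so that $\rho_{\min}=\Phi(u_1)\le\dots\le\Phi(u_n)=\rho_{\max}$, and let $k$ be the least index with $\sum_{i\le k}\sqrt{\Phi(u_i)}\ge1$. Put
$$t=\Big\lceil\log\big(dB\sqrt{\rho_{\max}/\rho_{\min}}\big)\Big\rceil,\qquad N(s)=\big|\{u: s\sqrt{\Phi(u)/2}<\omega\}\big|.$$
The main theorem of [15] (Theorem 5.3 there) assumes that
$$n\ge c\,dk^2\log\frac{\rho_{\max}}{\rho_{\min}}\,\log\frac{d\log B\log(\rho_{\max}/\rho_{\min})}{\beta}\,\log^4B\tag{1}$$
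for a large constant $c$. After one correction, its conclusion is an $\ell_2$ error of
$$O\left(\sqrt{\log\frac{nd}\beta}\;\min_{s\ge0}\left(\omega N(s)+s\sqrt{ndt\ln\frac{td}\beta}\right)\right).\tag{2}$$

The correction is that [15] prints $\sqrt{N(s)}$ where (2) has $N(s)$. The root comes from their Lemma A.3, which bounds the length of a sum of $N$ vectors by $\sqrt N$ times the largest length. The triangle inequality only gives a factor $N$. **The printed statement is false, so we do not prove it.** Proposition 5.3 shows that no protocol achieves any exponent below $1$ on $N(s)$.

The argument in [15] starts with a radius-dependent protocol. It builds histograms from that protocol, range counts from the histograms, and medians from the range counts. The rotated data are then recentered at the medians and split by sign, and the radius-dependent protocol is run twice more in a second round. Two further lemmas handle the randomness of the center.

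In Section 5 we keep only the rotation. The other steps are replaced by one observation: *on any short interval, an integer is an affine function of its low-order binary digits*. Apart from this, the proof uses only the Gaussian mechanism and a standard tail bound. It establishes (2) under (1), including all logarithmic factors, through the sharper bound
$$\tilde O\left(\omega\cdot\min_{G\subseteq\mathcal U}\left(n-|G|+\sqrt{d\sum_{u\in G}1/\Phi(u)}\right)\right).\tag{3}$$
Both consequences that [15] draws from its printed bound follow from (3), provided $n$ is large enough for Theorem 5.1 to apply.

**Example 1.1.** If $\Phi\equiv\rho$, then $G=\mathcal U$ gives error $\tilde O(\omega\sqrt{nd/\rho})$. □

**Example 1.2.** In Example 1.2 of [15], $d=1$, $\omega\le n$, and the privacy parameters are $i^2/n$ for $i=1,\dots,n$. Leave the first $\lceil n^{1/3}\rceil$ users out of $G$. Then $\sum_{u\in G}1/\Phi(u)\le n^{2/3}$, so (3) is $\tilde O(n^{4/3})$, the rate claimed there. Bound (2) alone gives only $\tilde O(n^{3/2})$. □

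For completeness, Section 4 gives a short proof of the radius-dependent guarantee of [15]. Section 5 does not depend on it.

## 2 Related Work

Jorgensen et al. [12] studied personalized privacy with a trusted curator, and considered discarding the most conservative users as a baseline. Cyffers and Ziani [6] show that this baseline loses little for mean estimation. Our set $G$ is the same device. Aliakbarpour et al. [2] study heterogeneous local privacy for distributions on a ball of known radius.

The scheme of rotating, finding medians and clipping is due to Huang et al. [11] for uniform privacy, and [15] personalizes it. We know of no other route to (2) in the literature. We take the randomized Hadamard rotation [1] from these two papers. Dong et al. [8] obtain radius-dependent error in one round in the shuffle model by adding up noisy dyadic pieces of the sum.

Reporting noisy binary digits is the "bit pushing" of Cormode and Markov [5]. They recombine the digit means linearly and adapt to unused leading digits. Periodic encodings have been used to avoid interaction by Joseph et al. [13], Cai and Wei [4], and Miao [14]. Those works treat i.i.d. samples, and they decode a rough location before refining it. The closest precedent for our identity (6) is Miao's "safe phase" lemma, by which one of two shifted residues is affine near any given point.

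Minimizing a complexity measure over all distributions compatible with the data is a classical idea; see Donoho [9]. What we add is Lemma 5.2, which lets this one step handle both the unknown location and the unknown scale.

## 3 Preliminaries

We write $\log$ for the base-2 logarithm, and $\tilde O$ suppresses logarithmic factors. In (1), in $t$, and inside $O(\cdot)$, logarithms are read as at least $1$. The all-ones vector is $\mathbf 1$, and $\preceq$ is the coordinatewise order.

**Definition 3.1 (PLCDP [3, 15]).** *Local randomizers $(\mathcal M_u)_u$ satisfy $\Phi$-PLCDP if $D_\alpha(\mathcal M_u(x)\|\mathcal M_u(x'))\le\alpha\Phi(u)$ for all users $u$, inputs $x,x'$ and $\alpha>1$. Here $D_\alpha$ is the Rényi divergence.*

With several rounds, the condition must hold in each round given the earlier transcript, with budgets adding up to at most $\Phi$. Our upper bounds use two standard facts.

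**Lemma 3.1 (Gaussian mechanism [3]).** *If $Z$ has independent coordinates $Z_i\sim\mathcal N(0,\sigma_i^2)$, then $D_\alpha(v+Z\,\|\,v'+Z)=\alpha\sum_i(v_i-v_i')^2/(2\sigma_i^2)$.*

**Lemma 3.2 (Gaussian and Hoeffding tails [10]).** *If the $\xi_i$ are independent standard Gaussians, or independent uniform signs, then for $0<\gamma<1$,*
$$\Pr\Big[\big|\textstyle\sum_ia_i\xi_i\big|>\|a\|_2\sqrt{2\ln(2/\gamma)}\Big]\le\gamma.$$

## 4 Radius-Dependent Protocol

Let $\mathbf I(u,s)$ be $\mathbf I(u)$, scaled down to length $s\sqrt{2\Phi(u)}$ if it is longer than that. Let $C(s)=\sum_u\mathbf I(u,s)$. Let $t_0$ be $\log(B\sqrt{\rho_{\max}/\rho_{\min}})$ rounded up to a positive integer.

**Theorem 4.1.** *There is a one-round $\Phi$-PLCDP protocol whose output $\widetilde S$ satisfies, with probability at least $1-\beta$, for all $s\ge0$,*
$$\mathbf 0\preceq\mathrm{Sum}(\mathbf I)-\widetilde S\preceq\mathrm{Sum}(\mathbf I)-C(s)+4s\sqrt{2nt_0\ln\frac{2t_0d}{\beta}}\;\mathbf 1 .$$

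Taking $\ell_2$ and $\ell_\infty$ norms gives both bounds of Theorem 4.1 in [15], with the same constants.

Set $q=2^{1/4}$, $\sigma^2=4t_0/q^2$ and $\lambda=\sigma\sqrt{2n\ln(2t_0d/\beta)}$. Let $s_0=0$ and $s_i=q^i/\sqrt{2\rho_{\max}}$ for $1\le i\le4t_0$. The protocol has two steps.

1. For each $i\ge1$, user $u$ sends $\mathbf I(u,s_i)-\mathbf I(u,s_{i-1})$ with independent $\mathcal N(0,\sigma^2(s_i^2-s_{i-1}^2))$ noise on each coordinate.
2. The analyzer adds the first $i$ messages of all users to get $\widetilde C_i$. It returns the coordinatewise maximum of $\widetilde C_i-\lambda s_i\mathbf 1$ over $0\le i\le4t_0$.

Step 2 is the subtract-max rule of [7, 15], and the proof in Appendix A.1 follows their idea. The change is that noise is added to increments.

**Remark.** This change repairs the privacy accounting. For integer $\log(B\sqrt{\rho_{\max}/\rho_{\min}})$, Algorithm 1 of [15] has divergence $2(1+1/t_0)\alpha\Phi(u_1)$ between the inputs $Be_1$ and $Be_2$ of user $u_1$. Increments give the stated constants within the stated budget.

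## 5 Diameter-Dependent Protocol

Assume that $d$ is a power of two; padding with zeros at most doubles it. Define
$$b=\lceil\log(2B^2+1)\rceil,\qquad L=db\ln\frac{4db}\beta,\qquad
\Gamma=\min_{G\subseteq\mathcal U}\left(n-|G|+\sqrt{L\sum_{u\in G}\frac1{\Phi(u)}}\right).$$
These quantities are public. A minimizing set $G$ consists of the users with the largest parameters, so it can be found by sorting.

**Theorem 5.1 (Main theorem).** *Algorithms 1 and 2 form a one-round $\Phi$-PLCDP protocol with the following properties.*

*(a) If $\Gamma\le n/16$, then with probability at least $1-\beta$ the $\ell_2$ error is at most $64\,\omega\Gamma\sqrt{2\ln(4nd/\beta)}$.*

*(b) The condition $\Gamma\le n/16$ holds whenever $n\ge1024k^2L$. Moreover, $\omega\Gamma\le\omega N(s)+s\sqrt{nL/2}$ for every $s\ge0$.*

*In particular, under (1), the error is at most (2) with probability at least $1-\beta$.*

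Let $H$ be a $d\times d$ Hadamard matrix, so its entries are $\pm1$ and $H^{\mathsf T}H$ is $d$ times the identity. Let $D$ be a public diagonal matrix of independent uniform signs. An integer input $x$ satisfies $\|HDx\|_\infty\le\|x\|_1\le\|x\|_2^2\le B^2$. Hence every coordinate of $HDx+B^2\mathbf 1$ lies in $\{0,\dots,2^b-1\}$.

Write $\mathrm{bit}_i(y)=\lfloor y/2^i\rfloor\bmod2$. For a distribution $P$ on $\{0,\dots,2^b-1\}$, let $\mu(P)$ be its mean and let $\mathrm{bit}_i(P)=\mathbb E_{y\sim P}\,\mathrm{bit}_i(y)$. The *width* of $P$ is the distance between the largest and smallest points of its support.

> **Algorithm 1: Randomizer of user $u$**
>
> 1. Compute $y_u=HD\,\mathbf I(u)+B^2\mathbf 1$.
> 2. For $1\le j\le d$ and $0\le i<b$, send $M_u[j,i]=\mathrm{bit}_i(y_u[j])+\mathcal N\big(0,\frac{db}{2\Phi(u)}\big)$, using independent noises.

> **Algorithm 2: Analyzer**
>
> 1. Take $G$ attaining $\Gamma$, and set $\hat p[j,i]=\frac1n\sum_{u\in G}M_u[j,i]$.
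> 2. For each $j$, say that a distribution $Q$ on $\{0,\dots,2^b-1\}$ *fits* if $|\mathrm{bit}_i(Q)-\hat p[j,i]|\le\Gamma/n$ for all $i<b$. Let $m[j]$ be the mean of a fitting distribution of least width, or $0$ if none fits.
> 3. Return $n(HD)^{-1}(m-B^2\mathbf 1)$.

The linear estimate $\sum_i2^i\hat p[j,i]$ would multiply the noise in the top digit by $2^{b-1}$. It is also not enough to round off the digits on which all users agree, because there may be none.

**Example 5.1.** Suppose the values are $127=01111111_2$ and $128=10000000_2$. All eight digits vary, although the width is $1$. On these two points, however, $y=128-\mathrm{bit}_0(y)$, so the last digit determines the mean. □

A formula of this kind exists on every short interval. The analyzer never has to find it, since it is needed only to prove the next lemma.

**Lemma 5.2.** *Let $P$ and $Q$ have width at most $W$, and suppose $|\mathrm{bit}_i(P)-\mathrm{bit}_i(Q)|\le\delta\le1/8$ for all $i$. Then $|\mu(P)-\mu(Q)|\le16\delta W$.*

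With high probability the true distribution of each coordinate fits. The analyzer's choice is then no wider than the truth, and the lemma says that their means are close. Appendices A.2 and A.3 contain the complete proof.

**Remark (running time).** Each user sends $O(d\log B)$ numbers. Step 2 of Algorithm 2 can be solved exactly by one linear program per interval. It can also be done in $O(b^3)$ operations per coordinate, at the cost of a factor $4$ in the error.

First try the point mass obtained by rounding the $\hat p[j,i]$. Then, for $\ell=0,\dots,b-1$, look for a fitting distribution on some $[a2^\ell,(a+2)2^\ell)\subseteq[0,2^b)$. The digits below $\ell$ can be given any means in $[0,1]$. In binary, $a$ and $a+1$ read $w01\cdots1$ and $w10\cdots0$, and rounding determines $w$ from its length. This leaves at most $b$ values of $a$, each with interval constraints on one unknown, the mass of the upper half. If the true distribution fits, the first success has at most four times its width.

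Finally, we show that the correction in (2) is necessary. The proof is in Appendix A.4.

**Proposition 5.3.** *Fix an integer $c\ge1$, and let $d=1$, $B=2$ and $\beta=1/4$. For arbitrarily large $n$ there is a $\Phi$ satisfying (1) with the following property. Every $\Phi$-PLCDP protocol, with any number of rounds, has error at least $n/(32c)$ with probability at least $3/8$ on some instance with $\omega\le1$.*

If (2) held with $N(s)^\theta$ in place of $N(s)$ for some $0<\theta<1$, then $s=0$ would give error $O(n^\theta\sqrt{\log n})=o(n)$ on these instances. The bound printed in [15] is the case $\theta=1/2$.

## 6 Limitations and Future Directions

Our guarantees are proved for new protocols, so the experiments in [15] do not carry over to them. We have not run experiments or optimized the constants in Theorem 5.1. As in [15], the privacy parameters are public and the rotation needs shared randomness.

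Proposition 5.3 settles the exponent of $N(s)$, but it does not show that (3) is optimal for every $\Phi$. We leave this open, along with the question of whether a one-round protocol can avoid the factor $\sqrt{\log(nd/\beta)}$.

## References

[1] N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM Journal on Computing*, 39(1), 2009.

[2] M. Aliakbarpour, A. Fallah, S. Roy, and R. Stevens. High-probability bounds for heterogeneous local differential privacy. arXiv:2510.11895, 2025.

[3] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016.

[4] T. T. Cai and H. Wei. Distributed Gaussian mean estimation under communication constraints: Optimal rates and communication-efficient algorithms. *Journal of Machine Learning Research*, 25, 2024.

[5] G. Cormode and I. L. Markov. Bit-efficient numerical aggregation and stronger privacy for trust in federated analytics. arXiv:2108.01521, 2021.

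[6] E. Cyffers and J. Ziani. Limits of personalizing differential privacy budgets. arXiv:2605.13503, 2026.

[7] W. Dong, J. Fang, K. Yi, Y. Tao, and A. Machanavajjhala. R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys. In *SIGMOD*, 2022.

[8] W. Dong, Q. Luo, G. Fanti, E. Shi, and K. Yi. Almost instance-optimal clipping for summation problems in the shuffle model of differential privacy. arXiv:2403.10116, 2024.

[9] D. L. Donoho. One-sided inference about functionals of a density. *Annals of Statistics*, 16(4), 1988.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[11] Z. Huang, Y. Liang, and K. Yi. Instance-optimal mean estimation under differential privacy. In *NeurIPS*, 2021.

[12] Z. Jorgensen, T. Yu, and G. Cormode. Conservative or liberal? Personalized differential privacy. In *ICDE*, 2015.

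[13] M. Joseph, J. Kulkarni, J. Mao, and Z. S. Wu. Locally private Gaussian estimation. In *NeurIPS*, 2019.

[14] Y. Miao. Universal refinement without interaction: Order-optimal 1-bit mean estimation. arXiv:2607.24358, 2026.

[15] D. Sun, W. Dong, Y. Qiu, K. Yi, and G. Cormode. Sum estimation under personalized local differential privacy. In *NeurIPS*, 2025.

## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

*Privacy.* The $i$th increment is a non-negative vector of length at most $(s_i-s_{i-1})\sqrt{2\Phi(u)}$. Two such vectors have non-negative inner product, so their squared distance is at most $4\Phi(u)(s_i-s_{i-1})^2$. Since $\frac{q-1}{q+1}<0.1$ and $\sigma^2=2\sqrt2\,t_0$, Lemma 3.1 bounds the divergence by
$$\frac{2\alpha\Phi(u)}{\sigma^2}\sum_{i=1}^{4t_0}\frac{s_i-s_{i-1}}{s_i+s_{i-1}}\le\alpha\Phi(u)\,\frac{1+0.4t_0}{\sqrt2\,t_0}\le\alpha\Phi(u).$$

*Utility.* For a standard Gaussian $Z$, the quantity $e^{z^2/2}\Pr[|Z|>z]=\sqrt{2/\pi}\int_0^\infty e^{-zy-y^2/2}\,dy$ decreases in $z$. At $z=\sqrt{2\ln2}$ it equals $0.478\ldots<1/2$.

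Each coordinate of $\widetilde C_i-C(s_i)$ is $\mathcal N(0,n\sigma^2s_i^2)$, so its magnitude exceeds $\lambda s_i$ with probability at most $\beta/(4t_0d)$. By a union bound, with probability at least $1-\beta$,
$$C(s_i)-2\lambda s_i\mathbf 1\preceq\widetilde S\preceq\mathrm{Sum}(\mathbf I)\qquad(0\le i\le4t_0).\tag{4}$$
Since $2q\lambda=4\sqrt{2nt_0\ln(2t_0d/\beta)}$, it remains to deduce that
$$C(s)-2q\lambda s\mathbf 1\preceq\widetilde S\qquad(s\ge0).\tag{5}$$

For $s\ge s_1/q$, take the largest $i$ with $s_i\le qs$. Either $s_i\ge s$, or $i=4t_0$ and $C(s_i)=\mathrm{Sum}(\mathbf I)$. In both cases $C(s)\preceq C(s_i)$, so (4) gives (5).

On $[0,s_1/q]$ every truncation length is at most $1$. Nonzero integer vectors have length at least $1$, so $C$ is linear on this interval. As (5) holds at both endpoints, it holds throughout. □

### A.2 Proof of Lemma 5.2

Let $\Delta=|\mu(P)-\mu(Q)|$. Let $S$ be the union of the two supports, and let $R=\max S-\min S$. Each support lies within $W$ of its own mean, so $R\le\Delta+2W$. If $R=0$ there is nothing to prove. Otherwise choose an integer $\ell\ge0$ with $R\le2^\ell<2R$.

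On $S$, the quotient $\lfloor y/2^\ell\rfloor$ takes values in $\{a,a+1\}$ for some integer $a$, and its parity is $\mathrm{bit}_\ell(y)$. It therefore equals $a+\mathrm{bit}_\ell(y)$ if $a$ is even, and $a+1-\mathrm{bit}_\ell(y)$ if $a$ is odd. So, with one constant and one sign for all $y\in S$,
$$y=\text{const}\pm2^\ell\,\mathrm{bit}_\ell(y)+\sum_{i<\ell}2^i\,\mathrm{bit}_i(y).\tag{6}$$
Take expectations under $P$ and $Q$ and subtract:
$$\Delta\le2^{\ell+1}\delta\le4\delta R\le4\delta(\Delta+2W)\le\Delta/2+8\delta W.$$
Hence $\Delta\le16\delta W$. □

### A.3 Proof of Theorem 5.1

*Privacy.* For every $D$, the digit vectors of two inputs lie in $\{0,1\}^{db}$, so their squared distance is at most $db$. By Lemma 3.1 the divergence is at most $\alpha\Phi(u)$.

*Part (a).* Let $P_j$ be the empirical distribution of $y_u[j]$ over all $n$ users, and put $W=2\omega\sqrt{2\ln(4nd/\beta)}$. Each of the following two events fails with probability at most $\beta/2$.

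- *Every $P_j$ has width at most $W$.* The difference $y_u[j]-y_{u_1}[j]$ is a sum of independent signs whose coefficient vector has norm $\|\mathbf I(u)-\mathbf I(u_1)\|_2\le\omega$. By Lemma 3.2, its magnitude exceeds $W/2$ with probability at most $\beta/(2nd)$. Take a union bound over $u$ and $j$.

- *Every $P_j$ fits.* We have
$$n\big(\hat p[j,i]-\mathrm{bit}_i(P_j)\big)=-\sum_{u\notin G}\mathrm{bit}_i(y_u[j])+\mathcal N\Big(0,\frac{db}2\sum_{u\in G}\frac1{\Phi(u)}\Big).$$
The first term has magnitude at most $n-|G|$. By Lemma 3.2, the magnitude of the second exceeds $\sqrt{L\sum_{u\in G}1/\Phi(u)}$ with probability at most $\beta/(2db)$. These two bounds add up to $\Gamma$. Take a union bound over $j$ and $i$.

Suppose both events hold, and let $Q_j$ be the analyzer's choice. By minimality, $Q_j$ has width at most $W$. Both $P_j$ and $Q_j$ fit, so their digit means differ by at most $\delta=2\Gamma/n\le1/8$. Lemma 5.2 shows that the vector $v$ with $v[j]=m[j]-\mu(P_j)$ satisfies $\|v\|_\infty\le32\Gamma W/n$.

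The output differs from $\mathrm{Sum}(\mathbf I)$ by $n(HD)^{-1}v$. Since $HD/\sqrt d$ is orthogonal,
$$\|n(HD)^{-1}v\|_2=\frac n{\sqrt d}\|v\|_2\le n\|v\|_\infty\le32\Gamma W=64\,\omega\Gamma\sqrt{2\ln(4nd/\beta)}.$$

*Part (b).* We substitute two sets into the definition of $\Gamma$.

First, $k\sqrt{\Phi(u_k)}\ge\sum_{i\le k}\sqrt{\Phi(u_i)}\ge1$, so $1/\Phi(u)\le k^2$ on $\{u_k,\dots,u_n\}$. This set gives $\Gamma\le k+k\sqrt{nL}\le2k\sqrt{nL}$, which is at most $n/16$ when $n\ge1024k^2L$.

Second, suppose $\omega>0$, as the remaining inequality is trivial otherwise. The set $\{u:s\sqrt{\Phi(u)/2}\ge\omega\}$ omits $N(s)$ users, and $1/\Phi(u)\le s^2/(2\omega^2)$ on it. It gives $\omega\Gamma\le\omega N(s)+s\sqrt{nL/2}$.

Finally, $b=O(\log B)$, so $L=O\big(d\log B\,\log\frac{d\log B}\beta\big)$. Thus (1) with $c$ large implies $n\ge1024k^2L$. Also $b=O(t)$, so $L=O\big(dt\ln\frac{td}\beta\big)$, and (a) and (b) together give (2). □

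### A.4 Proof of Proposition 5.3

Let $K$ be a positive multiple of $4$, and let $n=2cK^2$. Give one user the parameter $2/K^2$ and all others $1/K^2$. Then $k=K$, and (1) holds with equality.

In the first instance all users hold $0$. In the second, $K^2/8$ of the users with parameter $1/K^2$ hold $1$ instead. Both instances have diameter at most $1$, and their sums differ by $K^2/8=n/(16c)$.

Letting $\alpha\downarrow1$ in Definition 3.1 bounds the conditional Kullback–Leibler divergence of each message by its budget. Users whose data are unchanged contribute nothing. By the chain rule, the two transcripts have divergence at most $(K^2/8)/K^2=1/8$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds their total variation distance by $1/4$.

Every test between the two instances therefore errs with probability at least $3/8$ on one of them. Apply this to the test that picks the instance whose sum is nearer to the protocol's output. Whenever that test errs, the output is at least $n/(32c)$ from the true sum. □
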